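# Necessary and sufficient conditions on the penalty parameters of a trust-region SQP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model trust-region SQP algorithm of Gomes, Maciel and Martínez is studied with the merit function $\theta_k\ell+(1-\theta_k)|C|^q/q$. Here $\ell$ is the Lagrangian, $C$ is the constraint function, $1\le q\le2$, and $\{\theta_k\}\subset(0,1]$ is an arbitrary sequence. Gradients are assumed Lipschitz continuous, iterates, multiplier estimates and Hessian approximations bounded, and normal steps of order $|C|$. No limit point may be an infeasible stationary point of $|C|^2$ or a feasible point violating the Mangasarian–Fromovitz condition.

A sequence guarantees that every limit point is a KKT point, for all such problems and all choices left open by the algorithm, if and only if $\liminf\theta_{k+1}/\theta_k\ge1$ and $\sum\theta_k^{1/(2q-1)}=\infty$. The sequences that guarantee one KKT limit point are also characterized. Under uniform bounds on the data and on the regularity of the iterates, matching upper and lower complexity bounds are proved for every sequence.

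In the same setting, the original updating rule ($q=2$) has only KKT limit points, and its summability condition is superfluous. Its worst-case iteration count is $\Theta(\varepsilon^{-4})$, and the cap $\theta_k\le1/(k+1)$ reduces this to $\Theta(\varepsilon^{-2})$.

**Key words:** Nonlinear programming, trust regions, nonmonotone penalty parameters, global convergence, worst-case complexity.

## 1 Introduction

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $C$ has $m$ components and the bounds may be infinite. The gradient $g$ of $f$ and the Jacobian $A$ of $C$ are Lipschitz continuous on $\Omega$.

A sequential quadratic programming (SQP) method must judge steps that improve one of $f$ and $|C|$ at the expense of the other. The judge considered here is the merit function

$$\psi(x,\lambda,\theta)=\theta\,\ell(x,\lambda)+(1-\theta)\varphi(x),\qquad \ell=f+\lambda^TC,\qquad\varphi=|C|^q/q,\tag{2}$$

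with $q\in[1,2]$ fixed. For $q=2$ this is the augmented Lagrangian as written by Gomes, Maciel and Martínez [11]. For $q=1$ and $\lambda=0$ it is the Euclidean exact penalty function. The classical penalty is $(1-\theta)/\theta$, so a small $\theta$ means a large penalty.

Large penalties shorten the steps, and there have been many attempts to let the penalty come down. Powell's rule [14] does so, but Chamberlain [3] showed that it can cycle. Rules with a convergence proof ration the decreases. El-Alem [9] ties the new value to several previous ones. In [11], $\theta_k$ may exceed its smallest previous value by a factor $1+\eta_k$, where $\eta_k$ is a multiple of $(k+1)^{-1.1}$, and the proof uses $\sum\eta_k<\infty$. A similar device appears in inexact restoration [13]. Gomes [10] and Curtis and Nocedal [5] change the acceptance test itself.

These results give sufficient conditions, each attached to one rule. Moreover, for augmented Lagrangians with arbitrary multipliers, where the penalty may be unbounded, the theory of [7, 11] provides one stationary limit point and no rate.

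This paper determines which sequences $\{\theta_k\}$ are compatible with convergence, whatever rule produces them. The algorithm is the general one of [11]. Its executions under the assumptions in the abstract are called *admissible runs* (see Section 3). A sequence is *safe* if every admissible run that uses it has a KKT limit point. It is *fully safe* if all limit points of all those runs are KKT points. Put

$$\gamma=1/(2q-1),$$

so that $\gamma=1/3$ for the augmented Lagrangian. An index $k$ is an *$\omega$-drop* if $\theta_{k+1}<(1-\omega)\theta_k$. A finite interval $I$ of indices is *$\omega$-steady* if none of its elements, except possibly the last, is an $\omega$-drop. The results are the following.

(i) A sequence is fully safe if and only if

$$\liminf_{k\to\infty}\frac{\theta_{k+1}}{\theta_k}\ge1\qquad\text{and}\qquad\sum_{k=0}^\infty\theta_k^\gamma=\infty.\tag{3}$$

(ii) A sequence is safe if and only if

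$$\sup\Big\{\sum_{k\in I}\theta_k^\gamma\ \Big|\ I\text{ is }\omega\text{-steady}\Big\}=\infty\qquad\text{for every }\omega\in(0,1).\tag{4}$$

(iii) For runs with uniform constants, the worst-case time needed to reach accuracy $\varepsilon\in(0,1]$ is governed, from above and from below, by the sums of

$$\tau_\varepsilon(\theta_k)=\min\{\varepsilon^{2q}/\theta_k,\ \varepsilon^{1+\gamma}\theta_k^\gamma\}\tag{5}$$

over steady intervals.

(iv) With the rule of [11], all limit points of admissible runs are KKT points as soon as $\eta_k\to0$. For $q=2$ and uniform constants, this rule needs $\Theta(\varepsilon^{-4})$ iterations in the worst case. With the cap $\theta_k\le1/(k+1)$ it needs $\Theta(\varepsilon^{-2})$.

Condition (3) places no limit on the number or size of the decreases of the penalty. It restricts only the increases. For instance, a sequence may return to $1$ infinitely often, have lower limit $0$, and be fully safe.

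Bounds of order $\varepsilon^{-2}$ are known for exact penalty functions with a bounded, monotone penalty [2, 6]. The bound $O(\varepsilon^{-2.5})$ is proved in [8] for a linearized quadratic penalty method, and polynomially growing penalties are used in [12]. I know of no earlier necessary and sufficient condition on the penalty sequence of an SQP method.

Section 2 explains (3)–(5) informally, and Section 3 states the algorithm. One iteration is analyzed in Section 4. Sufficiency is proved in Section 5 and necessity in Section 6, which ends with the two main theorems. Adaptive rules are treated in Section 7, and Section 8 contains final remarks.

**Notation**

The Euclidean norm and the induced matrix norm are written $|\cdot|$, and $\|\cdot\|$ is the trust-region norm. The projection on $\Omega$ is $P$, and $N_\Omega$ is the normal cone. A KKT point is a feasible $x$ with $-g(x)-A(x)^T\mu\in N_\Omega(x)$ for some $\mu$. The positive part of $a$ is $a^+$.

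The letter $c$ denotes a positive constant that may change between occurrences. It depends only on $q$ and on the number $K$ of Section 3, as do the constants implicit in $O(\cdot)$, unless stated otherwise.

## 2 Motivation

This section is heuristic. Suppose that the reduced gradient has size $\varepsilon$.

A tangent step of length $\delta$ from a feasible point lowers the first term of (2) by about $\theta\varepsilon\delta$. It creates a violation of order $\delta^2$, which raises the second term by about $\delta^{2q}$. For small $\theta$, accepted steps may therefore be as short as $(\varepsilon\theta)^\gamma$. If these lengths are summable, the iterates can stall. This explains the series in (3) and the second term of (5).

A weak penalty has its own cost. If $|C|$ is of order $\varepsilon^2$, the normal step can cancel the predicted tangential gain, which is also of order $\varepsilon^2$. The test then asks for a decrease of only $\varepsilon^{2q}/\theta$ in $\psi/\theta$. This is the first term of (5).

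Finally, the ratio $v=\varphi/\theta$ measures how much $\ell$ may rise when feasibility is restored. Changing the parameter multiplies $v$ by $\theta_k/\theta_{k+1}$, so increases of the penalty can pay for a cycle. The usual proofs add up these changes and require a finite total. The observation used here is that every iteration lowers $\psi/\theta$ by a fixed fraction of $v$. Small relative increases are therefore absorbed one at a time, however many there are. The fraction depends on the problem, which is why (3) allows no fixed relative drop to recur.

## 3 Description of the model algorithm

Let $x\in\Omega$, $\lambda\in\mathbb R^m$ and a symmetric matrix $H$ be given, and omit the argument $x$ in $g$, $C$ and $A$. Define

$$Q(s)=\ell(x,\lambda)+(g+A^T\lambda)^Ts+\tfrac12s^THs,\qquad M(s)=|C+As|^q/q.$$

For a step $s$ and a multiplier increment $\Delta\lambda$, put

$$\Delta Q=Q(0)-Q(s)-(C+As)^T\Delta\lambda,\qquad\Delta M=M(0)-M(s),$$

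$$Pred=\theta\,\Delta Q+(1-\theta)\Delta M,\qquad Ared=\psi(x,\lambda,\theta)-\psi(x+s,\lambda+\Delta\lambda,\theta).$$

**Algorithm 3.1**

Iteration $k$ starts with $x=x_k$, $\lambda=\lambda_k$, a symmetric $H$, a radius $\delta\ge\delta_{min}>0$, and $\theta_{bound}=1$.

**Step 1.** *Normal step.* Let $d_{nor}=P(x-A^TC)-x$. Choose $s_{nor}$ with $x+s_{nor}\in\Omega$, $\|s_{nor}\|\le0.8\delta$ and

$$|C|^2-|C+As_{nor}|^2\ge0.9\,[\,|C|^2-|C+tAd_{nor}|^2\,]\tag{6}$$

for all $t\ge0$ such that $x+td_{nor}\in\Omega$ and $\|td_{nor}\|\le0.8\delta$.

**Step 2.** *Tangent step.* Let $d_{tan}$ be the projection of $-\nabla Q(s_{nor})$ on $\{d\mid Ad=0,\ x+s_{nor}+d\in\Omega\}$. Choose $s$ with $As=As_{nor}$, $x+s\in\Omega$, $\|s\|\le\delta$ and

$$Q(s_{nor})-Q(s)\ge0.9\,[\,Q(s_{nor})-Q(s_{nor}+td_{tan})\,]\tag{7}$$

for all $t\ge0$ such that $x+s_{nor}+td_{tan}\in\Omega$ and $\|s_{nor}+td_{tan}\|\le\delta$.

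**Step 3.** *Multipliers and penalty parameter.* Choose $\Delta\lambda$ and $\theta\in(0,\theta_{bound}]$ such that $Pred\ge\Delta M/2$, that is,

$$\theta(\Delta M-\Delta Q)\le\Delta M/2.\tag{8}$$

Set $\theta_{bound}=\theta$.

**Step 4.** *Test.* If

$$Ared\ge0.1\,Pred,\tag{9}$$

set $x_{k+1}=x+s$, $\lambda_{k+1}=\lambda+\Delta\lambda$, $\delta_k=\delta$ and $\theta_k=\theta$. Otherwise, choose a new radius in $[0.1\delta,0.9\delta]$ and return to Step 1.

**Remarks.**

For $q=2$ this is Algorithm 3.1 of [11], with the projected gradient directions proposed there and unit scaling factors. One pass through Steps 1–4 is a *trial*. A *run* is a finite or infinite sequence of completed iterations. Observe that $\Delta M\ge0$, and that (8) holds for every $\theta$ when $\Delta Q\ge\Delta M$.

Two assumptions, involving a number $K\ge1$, will be used.

**A1. Boundedness assumption.** *The maps $g$ and $A$ are $K$-Lipschitz on $\Omega$, $\delta_{min}\ge1/K$, and $|\cdot|/K\le\|\cdot\|\le K|\cdot|$. At every trial, $|H|,|\lambda|,|\lambda+\Delta\lambda|\le K$ and $|s_{nor}|\le K|C|$.*

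**A2. Regularity assumption.** *At the starting point of every iteration, $|f|,|C|,|g|,|A|\le K$ and $|d_{nor}|\ge|C|/K$.*

A run satisfying both is a *$K$-run*. Complexity bounds refer to these runs.

A point $x\in\Omega$ is *singular* if there is a unit vector $\mu$ with

$$-A(x)^T\mu\in N_\Omega(x),\qquad C(x)=|C(x)|\,\mu.$$

Thus $x$ is either an infeasible stationary point of $|C|^2$ on $\Omega$, or a feasible point where the Mangasarian–Fromovitz condition fails. An infinite run is *admissible* if it satisfies A1 for some $K$, its iterates are bounded, and none of its limit points is singular. The last requirement holds when all limit points are feasible and regular, as assumed in [11] for the existence of a KKT limit point.

Accuracy is measured, in the manner of [6], by

$$r(x)=\max\{\chi(x),|C(x)|^{1/2}\},\qquad\chi(x)=\inf_\mu|P(x-g(x)-A(x)^T\mu)-x|.$$

The first lemma connects the two kinds of runs.

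**Lemma 3.2.** *An admissible run becomes a $K$-run, for some $K$, after finitely many iterations are discarded. If a limit point $x_*$ of the run is not a KKT point, then $r$ is bounded away from zero near $x_*$ in $\Omega$.*

*Proof.* If the first claim fails, then along a subsequence $x_k\to x_*$, $C(x_k)\neq0$, $C(x_k)/|C(x_k)|\to\mu$ and $|d_{nor}|/|C(x_k)|\to0$. Divide the inclusion

$$-A(x_k)^TC(x_k)-d_{nor}\in N_\Omega(x_k+d_{nor})$$

by $|C(x_k)|$ and take limits. This shows that $x_*$ is singular, a contradiction.

Suppose next that $y_j\to x_*$ in $\Omega$ and $r(y_j)\to0$. Then $x_*$ is feasible, and there are $\mu_j$ and $z_j\to x_*$ with

$$y_j-z_j-g(y_j)-A(y_j)^T\mu_j\in N_\Omega(z_j).$$

If $\{\mu_j\}$ were unbounded, division by $|\mu_j|$ would show that $x_*$ is singular. So a subsequence of $\{\mu_j\}$ converges, and $x_*$ is a KKT point. □

## 4 Every iteration makes progress

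Throughout this section, iteration $k$ belongs to a $K$-run. Write

$$h=|C(x_k)|,\qquad v_k=\varphi(x_k)/\theta_k,\qquad G_k=Pred/\theta_k,$$

where $Pred$ is taken at the accepted trial. The aim is to bound the gain $G_k$ from below. The next lemma collects the estimates on the models.

**Lemma 4.1.** *At every trial,*

$$c\,h^{q-1}\min\{h,\delta\}\le\Delta M\le O(h),\tag{10}$$

$$\Delta Q\ge c\,|d_{tan}|\min\{|d_{tan}|,\delta\}-O(h),\qquad|d_{tan}|\ge\chi(x_k)-O(h),\tag{11}$$

$$|Ared-Pred|\le O\big(\theta\delta^2+\delta^2(h+\delta^2)^{q-1}\big).\tag{12}$$

*Proof.* For (10), assume $h>0$ and write $d=d_{nor}$. The projection inequality gives $C^TAd\le-|d|^2$. Hence, for $t=\min\{K^{-2},0.8\delta/\|d\|\}$,

$$h^2-|C+tAd|^2\ge t|d|^2\ge c\,h\min\{h,\delta\}.$$

By (6), $h'=|C+As|$ satisfies $h-h'\ge c\min\{h,\delta\}$. Now use $h^q-(h')^q\ge h^{q-1}(h-h')$ and $\Delta M\le h^q\le Kh$.

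Likewise, $\nabla Q(s_{nor})^Td_{tan}\le-|d_{tan}|^2$. Taking $t=\min\{1/K,0.2\delta/\|d_{tan}\|\}$ in (7) gives

$$Q(s_{nor})-Q(s)\ge c\,|d_{tan}|\min\{|d_{tan}|,\delta\}.$$

Both $|Q(0)-Q(s_{nor})|$ and $|(C+As)^T\Delta\lambda|$ are $O(h)$, which proves the first part of (11). The optimality conditions of the projection in Step 2 provide $\mu$ such that

$$x+s_{nor}+d_{tan}=P(x+s_{nor}-Hs_{nor}-g-A^T\mu).$$

Since $P$ is nonexpansive, $\chi(x)\le|d_{tan}|+(2+K)|s_{nor}|$. This is the second part.

By A1, the actual reduction of $\ell$ differs from $\Delta Q$ by $O(\delta^2)$, and $|C(x+s)-C-As|\le O(\delta^2)$. Then (12) follows from $|a^q-b^q|\le q|a-b|\max\{a,b\}^{q-1}$. □

The radius never falls far below the infeasibility. Consequently, the gain is at least a fixed fraction of $v_k$.

**Lemma 4.2.** *At every trial, $\Delta M\ge c\,h^q$, and (8) holds for all $\theta\le c\,h^{q-1}$. Moreover, $G_k\ge c\,v_k$.*

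*Proof.* If $h=0$, then $\Delta M=0\le\Delta Q$ and there is nothing to prove. Let $h>0$. A rejected trial has $|Ared-Pred|>0.9\,Pred$. If also $\delta\le h$, then (8), (10) and (12) give $h^{q-1}\delta\le O(\delta^2)$. So $\delta\ge c\,h^{q-1}\ge c\,h/K$.

The first radius is at least $h/K^2$, and a rejection divides the radius by at most $10$. Thus all trials have $\delta\ge c\,h$, and (10) gives $\Delta M\ge c\,h^q$. The other claims follow from $\Delta M-\Delta Q\le O(h)$ and $Pred\ge\Delta M/2$. □

The next lemma deals with nearly feasible points. Separating the trials according to the relative size of $h$ and $\delta$ is an idea taken from [11]. Here it is shown that all trials lie on the favorable side.

**Lemma 4.3.** *There is $c_0\in(0,1)$, depending only on $K$ and $q$, with the following property. If $0<\varepsilon\le1$, $\chi(x_k)\ge\varepsilon$ and $h\le c_0\varepsilon^2$, then $\Delta Q\ge\Delta M$ at every trial, and*

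$$G_k\ge c\,\varepsilon\min\{\varepsilon,\delta_k\},\qquad\delta_k\ge c\min\{\varepsilon,(\varepsilon\theta_k)^\gamma\}.\tag{13}$$

*Proof.* Call a trial *good* if $h\le c_1\varepsilon\min\{\varepsilon,\delta\}$. By (10) and (11), $c_1\in(0,1)$ can be fixed so that good trials satisfy

$$\Delta Q\ge c\,\varepsilon\min\{\varepsilon,\delta\}\qquad\text{and}\qquad\Delta Q\ge\Delta M.$$

Suppose that a good trial with $\delta\le\varepsilon$ is rejected. Since $Pred\ge\theta\Delta Q$ and $Pred\ge c\,h^q$, (12) gives

$$\theta\varepsilon\delta+h^q\le O(\theta\delta^2)+O\big(\delta^2(h+\delta^2)^{q-1}\big).$$

Either $\delta\ge c\,\varepsilon$, or the first term on the right is at most $\theta\varepsilon\delta/2$ and can be absorbed on the left. In the latter case $h\le O(\delta^2)$: this is clear if $h\le\delta^2$, and otherwise it follows from $h^q\le O(\delta^2h^{q-1})$. Substituting back gives $\theta\varepsilon\delta\le O(\delta^{2q})$.

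Since $\sqrt h\le\varepsilon$ and $\theta\ge\theta_k$, every rejected good trial therefore satisfies

$$\delta\ge c_2\sqrt h\qquad\text{and}\qquad\delta\ge c_2\min\{\varepsilon,(\varepsilon\theta_k)^\gamma\},$$

with $c_2>0$ independent of $c_0$.

Take $c_0=\min\{c_1/K,(c_1c_2/10)^2\}$. The first trial is good. After a rejected good trial, the new radius $\delta'$ satisfies $c_1\varepsilon\delta'\ge c_1c_2\varepsilon\sqrt h/10\ge h$, so the next trial is good too. Hence all trials are good. Now (13) follows from $G_k\ge\Delta Q$ and the bound on rejected radii. □

The two terms of (5) are both equal to $\varepsilon^2$ at $\theta=\varepsilon^{2q-2}$. For $\varepsilon,\theta\in(0,1]$ one has

$$\varepsilon^{2q}\theta^\gamma\le\tau_\varepsilon(\theta)\le\min\{\varepsilon^2,\theta^\gamma\}.\tag{14}$$

**Lemma 4.4.** *If $r(x_k)\ge\varepsilon$ and $0<\varepsilon\le1$, then $G_k\ge c\,\tau_\varepsilon(\theta_k)$.*

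*Proof.* If $h>c_0\varepsilon^2$, Lemma 4.2 gives $G_k\ge c\,\varepsilon^{2q}/\theta_k$. Otherwise $\chi(x_k)\ge\varepsilon$, and (13) and (14) apply. □

## 5 Gradual increases of the penalty are absorbed

For a $K$-run, use Lemma 4.2 to fix $\omega\in(0,1/2]$, depending only on $K$ and $q$, such that $20\,\omega v_k\le G_k$ for all $k$. Define

$$W_k=\ell(x_k,\lambda_k)-\varphi(x_k),\qquad U_k=W_k+(1-\omega)v_k,$$

$$E_k=\Big(\frac{1-\omega}{\theta_{k+1}}-\frac1{\theta_k}\Big)^+\varphi(x_{k+1}).$$

Then $|W_k|\le3K^2$, and $E_k=0$ unless $k$ is an $\omega$-drop. The scaled merit function $\psi/\theta$ equals $W_k+v_k$. The quantity $U_k$ is slightly smaller, and it can increase only at $\omega$-drops.

**Lemma 5.1.** *For consecutive iterations of a $K$-run,*

$$U_{k+1}\le U_k-0.05\,G_k+E_k.\tag{15}$$

*Proof.* Dividing (9) by $\theta_k$ gives

$$W_{k+1}+\varphi(x_{k+1})/\theta_k\le W_k+v_k-0.1\,G_k.$$

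Now use $(1-\omega)v_{k+1}\le\varphi(x_{k+1})/\theta_k+E_k$ on the left and $\omega v_k\le0.05\,G_k$ on the right. □

Summing (15) is not yet enough, because $v_k$ can be arbitrarily large at the start of an interval. The next proof shows that a large $v_k$ decays geometrically, and that $\theta_k$ is small while it does.

**Lemma 5.2.** *Let $I=\{j,\dots,J\}$ be iterations of a $K$-run at which $r(x_k)\ge\varepsilon$, where $0<\varepsilon\le1$. Put $E=\sum_{k=j}^{J-1}E_k$. Then*

$$\sum_{k\in I}\tau_\varepsilon(\theta_k)\le O(1+E).$$

*Proof.* Let $\bar v=1+2(6K^2+E)/\omega$. Let $i$ be the first index of $I$ with $v_i\le\bar v$, or $i=J+1$ if there is none. For $j\le k<i-1$, (15) gives

$$(1-\omega)v_{k+1}\le(1-2\omega)v_k+6K^2+E\le(1-1.5\,\omega)v_k,$$

and so $v_{k+1}\le(1-\omega/2)v_k$. If $i>j$, then $v_{i-1}>1$. Therefore

$$\theta_k=\varphi(x_k)/v_k\le K^2(1-\omega/2)^{i-1-k}\qquad(j\le k<i).$$

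By (14), these indices contribute $O(1)$ to the sum.

If $i\le J$, adding (15) gives

$$0.05\sum_{k=i}^{J-1}G_k\le6K^2+\bar v+E.$$

Lemma 4.4 and the bound $\tau_\varepsilon(\theta_J)\le1$ complete the proof. □

When the $E_k$ are summable, stalling is the only possible failure. The proof uses the finite-length argument familiar from unconstrained trust-region theory [4].

**Lemma 5.3.** *Consider an admissible run, with $K$ given by Lemma 3.2, and suppose that $\sum E_k<\infty$. If some limit point is not a KKT point, then $\sum\theta_k^\gamma<\infty$, and $\Delta Q\ge\Delta M$ at every trial of every sufficiently late iteration.*

*Proof.* By (15), $\sum G_k<\infty$. Lemma 4.2 then gives $C(x_k)\to0$. Let $x_*$ be a limit point that is not a KKT point. By Lemma 3.2, there are $\varepsilon\in(0,1]$ and $\rho>0$ such that $r(x)\ge\varepsilon$ for all $x\in\Omega$ with $|x-x_*|\le2\rho$.

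Lemma 4.3 applies to all late iterates in this ball. Since $G_k\to0$, these iterates satisfy

$$|x_{k+1}-x_k|\le K\delta_k\le O(G_k/\varepsilon).$$

Choose a late iterate within distance $\rho$ of $x_*$ for which the remaining sum of these bounds is less than $\rho$. By induction, the run never leaves the ball afterwards. So Lemma 4.3 applies to all later iterations, and $\sum\delta_k<\infty$. Finally, (13) gives $\delta_k\ge c\,\varepsilon\theta_k^\gamma$. □

**Theorem 5.4.** *A sequence satisfying (3) is fully safe, and a sequence satisfying (4) is safe.*

*Proof.* Consider an admissible run. Under (3) there are finitely many $\omega$-drops, so $\sum E_k<\infty$. By Lemma 5.3, every limit point is a KKT point.

Suppose now that no limit point is a KKT point. By Lemma 3.2 and compactness, there are $k_0$ and $\varepsilon\in(0,1]$ such that the iterations $k\ge k_0$ form a $K$-run with $r(x_k)\ge\varepsilon$. On $\omega$-steady intervals, $E=0$. Lemma 5.2 and (14) give

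$$\sum_{k\in I}\theta_k^\gamma\le k_0+O(\varepsilon^{-2q})$$

for every such interval $I$. So (4) fails. □

## 6 The conditions are necessary

In this section a run is built for a prescribed sequence $\{\theta_k\}$. The iterates move slowly down a long slope. At an $\omega$-drop they visit an infeasible point with a low objective value, from which they return to the top. Long shallow slopes are a standard source of slow examples [1].

### 6.1 The problem

Let $\omega\in(0,1/2]$, $L\ge1$ and $\varepsilon\in(0,1]$ be arbitrary. Define

$$T=10^5L/\varepsilon,\quad t_*=T+3,\quad B=2(10^5L+3),\quad D=4B/\omega,\quad\Gamma=8D/\omega.$$

Then $2\varepsilon t_*\le B$, and $B,D,\Gamma$ do not depend on $\varepsilon$.

Let $\alpha:\mathbb R\to[0,1]$ be a translate of a fixed $C^\infty$ function, with $\alpha(t)=0$ for $t\le T$ and $\alpha(t)=1$ for $t\ge T+2$. Let $b:\mathbb R^2\to\mathbb R^2$ be a fixed $C^\infty$ map with compact support and $b(w)=w$ for $|w|\le2$. Put $\Lambda=\mathrm{diag}(\Gamma^2,\Gamma)$ and $e_2=(0,1)^T$.

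The variables are $x=(t,z,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2$, without bounds, and

$$f(x)=F(t)=(1-\alpha(t))\frac{\varepsilon(T-t)^2}{T}+\alpha(t)\,[\varepsilon(t-t_*)-D],$$

$$C(x)=\Lambda[\,y+\alpha(t)b(w)\,]+\varepsilon^2\sin^2(z/\varepsilon)\,e_2.$$

The second derivatives are bounded in terms of $\omega$ and $L$ only. Since $\partial C/\partial y=\Lambda$, there are no singular points and $|d_{nor}|\ge|C|$ everywhere. Where $\alpha'(t)=0$, one has $\chi(x)\ge|F'(t)|$. Consequently,

$$\chi(x)\ge\varepsilon\qquad\text{if }0\le t\le T/2\text{ or }t=t_*.\tag{16}$$

The algorithm uses $\|\cdot\|_\infty$ and $\delta_{min}=1$, with $\theta=\theta_k$ at all trials of iteration $k$.

### 6.2 The steps

A pair $(x,\lambda)$ is *on the slope* if $0\le t<T$, $z\in\{0,\pi\varepsilon/2\}$, $|w|\le1$, and it is of one of two types:

- *clean:* $C=0$ and $\lambda=0$;
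- *loaded:* $C=\pm\varepsilon^2e_2$ and $\lambda=\mp2e_2$.

Put $\beta=-\lambda^TC\in\{0,2\varepsilon^2\}$, so that $\ell=F(t)-\beta$. Also put

$$a=|F'(t)|=2\varepsilon(T-t)/T,\qquad\varphi_0=\varepsilon^{2q}/q,\qquad\theta_*=\varepsilon^{2q-2}/100.$$

On the slope, $A=[\,0\ \ 0\ \ 0\ \ \Lambda\,]$. The normal step changes only $y$, by $-\Lambda^{-1}C$. It solves the linearized constraints, so (6) holds and $\Delta M=\varphi(x)\in\{0,\varphi_0\}$. It fits in the trust region, because loaded points will only use radii $\delta\ge1$.

All matrices $H$ below are diagonal and act only on $t$ and $z$, whose unit vectors are written $e_t$ and $e_z$. Thus $Q(s_{nor})=Q(0)+\beta$ and $d_{tan}=ae_t$.

**Plain step.** Take $H=e_te_t^T$, the tangent displacement $\sigma e_t$ with $\sigma=\min\{\delta,a\}$, and the new multiplier $0$. This minimizes $Q$ on the ray in (7). Since $a<T-t$, the new point is clean.

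From a clean point, $\Delta Q\ge0=\Delta M$, so (8) holds. From a loaded point, (8) holds if $\theta<\theta_*$, because

$$\theta(\Delta M-\Delta Q)\le\theta(\varphi_0+2\varepsilon^2)\le0.05\,\varphi_0.$$

Since $F''\le1$ on $[0,T]$, one has $Ared\ge Pred$. The step is accepted in both cases.

**Rejected trial.** Let the point be clean, $\theta<\theta_*$ and $\delta>(40\,\theta\varepsilon)^\gamma$. Add $\xi e_z$ to the plain step, with $\xi=\min\{\delta,\varepsilon\}$. The models do not change, so (7) and (8) still hold. At the trial point, $|C|=\varepsilon^2\sin^2(\xi/\varepsilon)\ge\xi^2/2$. Since $a\sigma\le4\varepsilon\xi$ and $\xi^{2q-1}>40\,\theta\varepsilon$,

$$Ared\le4\theta\varepsilon\xi-\xi^{2q}/10<0.$$

The trial is rejected.

**Idle step.** Let $t\le T/2$ and $\theta\ge\theta_*$. Take $\delta=400$ and increase $t$ by

$$\sigma=4\varphi_0/(\theta a)\le400\,\varepsilon.$$

Move $z$ to its other value, which makes $C=\pm\varepsilon^2e_2$. Choose the new multiplier so that the new point is loaded. Take $H=e_te_t^T-\kappa e_ze_z^T$, where

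$$\kappa=\frac{\sigma^2+4\varepsilon^2}{(\pi\varepsilon/2)^2}\le10^5.$$

Then $Q(s_{nor})-Q(s)=a\sigma+2\varepsilon^2\ge a^2/2$, which gives (7). Also

$$\Delta Q=a\sigma+2\varepsilon^2-\beta\ge4\varphi_0/\theta\ge\Delta M,$$

which gives (8). Since $F(t)-F(t+\sigma)=a\sigma-\varepsilon\sigma^2/T\ge a\sigma/2$, the Lagrangian decreases by at least $\Delta Q/2$. Hence

$$Ared\ge\theta\Delta Q/2+(1-\theta)\Delta M-\varphi_0\ge Pred/4,$$

and the step is accepted.

The following lemma provides the return to the top.

**Lemma 6.1.** *Let $k$ be an $\omega$-drop. Suppose that $(x_k,\lambda_k)$ is clean, or loaded with $t\le T/2$. Then iterations $k$ and $k+1$ can be performed so that $x_{k+1}$ has $t=t_*$ and $(x_{k+2},\lambda_{k+2})$ is clean with $t=0$.*

*Proof.* Put

$$\vartheta=(1-\omega/2)\theta_k,\qquad\varphi_*=\frac{D\vartheta}{1-\vartheta}\le\frac{2D\theta_k}{\omega},\qquad h_*=(q\varphi_*)^{1/q}\le\frac\Gamma2.$$

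For every $\theta$, one has $\theta D-(1-\theta)\varphi_*=D(\theta-\vartheta)/(1-\vartheta)$. Since $D\omega/2=2B$, it follows that

$$\theta_kD-(1-\theta_k)\varphi_*\ge2B\theta_k,\qquad(1-\theta_{k+1})\varphi_*-\theta_{k+1}D\ge2B\theta_k.\tag{17}$$

Let $C_*=h_*(1,\Gamma)^T/\sqrt{1+\Gamma^2}$ and $w_*=\Lambda^{-1}C_*$, so that $|w_*|\le1/2$. Both iterations use $H=0$ and the new multiplier $0$.

At iteration $k$, take $\delta=t_*-t>3$. After the normal step, move $t$ to $t_*$ and $w$ to $w_*$. This satisfies (7), and the new constraint value is $C_*$. Here $\Delta Q=a\delta-\beta\le B$. Also $\Delta Q\ge\Delta M$: this is clear at a clean point, and at a loaded point $a\delta\ge\varepsilon T/2\ge3$. So (8) holds. By (17), $F(t)\ge0$ and $\beta\le2$,

$$Ared\ge(1-\theta_k)\Delta M+(2B-2)\theta_k\ge Pred.$$

At iteration $k+1$, $A=[\,0\ \ 0\ \ \Lambda\ \ \Lambda\,]$ and $AA^T=2\Gamma^2\mathrm{diag}(\Gamma^2,1)$. Take $\delta=t_*$, and let $s_{nor}$ minimize $|C_*+As|$ along $d_{nor}=-A^TC_*$. Then

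$$h_*^2-|C_*+As_{nor}|^2=|As_{nor}|^2=\frac{(C_*^TAA^TC_*)^2}{|AA^TC_*|^2}=\frac{4\Gamma^2h_*^2}{(1+\Gamma^2)^2}\le\frac{4h_*^2}{\Gamma^2}.$$

Since $s_{nor}$ lies in the range of $A^T$, $|s_{nor}|\le|As_{nor}|\le\min\{1,h_*\}$. Thus Step 1 is satisfied. Since $q\le2$, the same display gives $\Delta M\le4\varphi_*/\Gamma^2\le\theta_k$.

Let the total step move $t$ to $0$, change $w$ by $\Lambda^{-1}As_{nor}$, and leave $z$ and $y$ fixed. Then $As=As_{nor}$. The new point is clean, with $|w|\le h_*/\Gamma$. As $Q$ is linear and depends only on the $t$-component, the step minimizes $Q$ on the trust region, and (7) holds. Moreover $1\le\Delta Q=\varepsilon t_*\le B$, so (8) holds and $Pred\le(B+1)\theta_k$. Finally, by (17) and $F(0)=\varepsilon T\le B$,

$$Ared=(1-\theta_{k+1})\varphi_*-\theta_{k+1}(D+F(0))\ge B\theta_k\ge0.1\,Pred.\qquad□$$

### 6.3 The main theorems

For $N\in\mathbb N\cup\{\infty\}$, let

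$$S(N,\omega,\varepsilon)=\sup\Big\{\sum_{k\in I}\tau_\varepsilon(\theta_k)\ \Big|\ I\subset[0,N]\text{ is }\omega\text{-steady}\Big\}.$$

The first theorem says that, apart from the values of the constants, accuracy $\varepsilon$ is guaranteed by iteration $N$ exactly when this quantity is large.

**Theorem 6.2.** *Fix $q\in[1,2]$.*

*(a) For every $K\ge1$ there are $\omega\in(0,1/2]$ and $L\ge1$ with the following property. For all $\varepsilon\in(0,1]$ and all $N$, any $K$-run with $r(x_k)\ge\varepsilon$ at the iterations $0\le k\le N$ satisfies $S(N,\omega,\varepsilon)\le L$.*

*(b) For all $\omega\in(0,1/2]$ and $L\ge1$ there is $K$ with the following property. Let $\varepsilon\in(0,1]$, $N$ and $\{\theta_k\}\subset(0,1]$ satisfy $S(N,\omega,\varepsilon)\le L$. Then some $C^\infty$ problem with $n=6$, $m=2$ and no singular points has a bounded $K$-run that uses these parameters and has $\chi(x_k)\ge\varepsilon$ for $0\le k\le N$.*

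*Proof.* Part (a) is Lemma 5.2 with $E=0$.

For (b), use the problem of Section 6.1 and start at $x=0$, $\lambda=0$. At an iteration $k\le N$ on the slope, apply the first of the following rules that fits.

1. If $k$ is an $\omega$-drop, perform the two iterations of Lemma 6.1.
2. If $\theta_k\ge\theta_*$, take an idle step.
3. If the point is loaded, take a plain step with $\delta=1$.
4. Try the radii $1,1/2,1/4,\dots$, using rejected trials while $\delta>(40\,\theta_k\varepsilon)^\gamma$. Then take a plain step.

Under rules 2–4, the increase $\sigma$ of $t$ satisfies

$$\varepsilon\sigma\le4\cdot10^4\,\tau_\varepsilon(\theta_k).\tag{18}$$

Indeed, under rule 2, $\varepsilon\sigma\le4\varepsilon^{2q}/\theta_k$, the first term of (5) is at most $100\varepsilon^2$, and the second is at least $\varepsilon^2/100$. Under rules 3 and 4, the minimum in (5) is the second term. Under rule 3, iteration $k-1$ was idle and was not an $\omega$-drop, so $\theta_k\ge\theta_*/2$. Then $\tau_\varepsilon(\theta_k)\ge\varepsilon^2/200$, while $\varepsilon\sigma\le2\varepsilon^2$. Under rule 4, $\sigma\le40(\theta_k\varepsilon)^\gamma$.

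The iterations performed since $t$ was last $0$ form an $\omega$-steady interval. By (18) and induction, $t\le4\cdot10^4L/\varepsilon<T/2$ at every iterate on the slope. So the rules remain applicable, and (16) gives $\chi(x_k)\ge\varepsilon$.

The iterates are bounded. At all of them, $|f|\le D$, $|C|\le\Gamma$, $|g|\le2$ and $|A|\le2\Gamma^2$. Also $|H|\le10^5$, $|\lambda|\le2$ and $|s_{nor}|\le|C|$. Thus A1 and A2 hold with $K$ depending only on $\omega$ and $L$. □

**Theorem 6.3.** *Fix $q\in[1,2]$ and $\{\theta_k\}\subset(0,1]$, and consider all admissible runs of Algorithm 3.1 that use this sequence.*

*(a) Each of them has a KKT limit point if and only if (4) holds.*

*(b) Each of them has only KKT limit points if and only if (3) holds.*

*Proof.* Sufficiency is Theorem 5.4.

If (4) fails, it fails for some $\omega\le1/2$. Since $\tau_1(\theta)=\theta^\gamma$, the number $S(\infty,\omega,1)$ is finite. The run constructed for Theorem 6.2(b) with $\varepsilon=1$ is admissible. Its limit points have $t\le T/2$ or $t=t_*$, so by (16) none is a KKT point. This proves (a). It also proves necessity in (b) when $\sum\theta_k^\gamma<\infty$.

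It remains to consider $\liminf\theta_{k+1}/\theta_k<1$. Then there are infinitely many $\omega$-drops for some $\omega\le1/2$. Take $\varepsilon=L=1$ and start as before. On the slope, apply Lemma 6.1 at each $\omega$-drop, and take a plain step with $\delta=1$ otherwise. All iterates on the slope are clean, so this defines an admissible run. It visits $t=t_*$ infinitely often. By (16), one of its limit points is not a KKT point. □

## 7 A cap on the parameter gives the optimal complexity

In practice the sequence is produced by the run, because (8) may force $\theta$ down abruptly. Such sequences need not satisfy (3). For the rules below, however, the terms $E_k$ caused by forced drops are summable.

**Algorithm 7.1**

Let $p\ge0$, and let $\eta_k\ge0$ tend to $0$. Define

$$\theta_k^{min}=\min\{1,\theta_0,\dots,\theta_{k-1}\},\qquad\bar\theta_k=(k+1)^{-p}.$$

Iteration $k$ of Algorithm 3.1 starts with $\theta_{bound}$ equal to

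$$\hat\theta_k=\min\{(1+\eta_k)\theta_k^{min},\ \bar\theta_k\},$$

and Step 3 takes the largest $\theta\le\theta_{bound}$ that satisfies (8).

The rule of [11] is the case $q=2$, $p=0$, with $\eta_k$ a multiple of $(k+1)^{-1.1}$. The monotone rule is $p=0$, $\eta_k=0$.

Call iteration $k$ *forced* if $\theta_k<\hat\theta_k$. By Lemmas 4.2 and 4.3, a forced iteration of a $K$-run satisfies

$$\theta_k\ge c\,|C(x_k)|^{q-1},\qquad\text{and}\qquad\theta_k\ge c\,\varepsilon^{2q-2}\ \text{ if }r(x_k)\ge\varepsilon,\ 0<\varepsilon\le1.\tag{19}$$

**Lemma 7.2.** *Let $\omega$ be the constant of Section 5. Choose $k_0$ such that $(1-\omega)(1+\eta_k)\bar\theta_k/\bar\theta_{k+1}\le1$ for $k\ge k_0$. If the iterations $k\ge k_0$ of Algorithm 7.1 form a $K$-run, then $\sum_{k\ge k_0}E_k\le O(1)$.*

*Proof.* Let $R_k=1/\theta_{k+1}^{min}$. This sequence is nondecreasing, and the rule gives

$$R_k\ge1/\bar\theta_k,\qquad1/\theta_k\ge R_k/(1+\eta_k).$$

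If iteration $k+1$ is not forced, then $1/\theta_{k+1}\le R_k\bar\theta_k/\bar\theta_{k+1}$. So $E_k=0$ by the choice of $k_0$.

Suppose that it is forced and that $E_k>0$. Since $1/\theta_k\ge(1-\omega)R_k$, it follows that $R_{k+1}=1/\theta_{k+1}>R_k$ and $E_k\le(R_{k+1}-R_k)\varphi(x_{k+1})$. By (19),

$$\varphi(x_{k+1})\le K|C(x_{k+1})|^{2q-2}\le O(R_{k+1}^{-2}).$$

Hence $E_k\le O(1/R_k-1/R_{k+1})$, and the sum telescopes. □

**Theorem 7.3.** *Consider Algorithm 7.1 with $q\in[1,2]$.*

*(a) If $p\le2q-1$, every limit point of every admissible run is a KKT point. If $p>2q-1$, some admissible run has no KKT limit point.*

*(b) Let $p<2q-1$, and let $K$ be fixed and sufficiently large. The largest number of iterations that a $K$-run can perform before reaching $r(x_k)<\varepsilon$ is*

$$\Theta(\varepsilon^{-\nu})\quad\text{as }\varepsilon\to0,\qquad\nu=\frac{2q}{q-|p-q+1|}.$$

*The constants depend on $K$, $q$, $p$ and $\{\eta_k\}$. The upper bound holds for every $K$.*

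*Proof.* Observe first that the runs of Section 6 with $\theta_k=\bar\theta_k$ are runs of Algorithm 7.1. Indeed, by induction $\hat\theta_k=\bar\theta_k$, and this value satisfies (8) at every trial. If $p>2q-1$, then $\sum\bar\theta_k^\gamma<\infty$. So the second claim of (a) follows from the proof of Theorem 6.3.

Let $p\le2q-1$, and suppose that an admissible run has a limit point that is not a KKT point. By Lemmas 7.2 and 5.3, $\sum\theta_k^\gamma<\infty$ and no iteration is forced from some $k_1$ on. By induction, $\theta_k\ge\min\{\theta_{k_1}^{min},\bar\theta_k\}$ for $k\ge k_1$. As $p\gamma\le1$, the series diverges, a contradiction.

For (b), note that

$$\nu=\max\Big\{\frac{2q}{1+p},\ \frac{1+\gamma}{1-p\gamma}\Big\}.$$

Suppose that $r(x_k)\ge\varepsilon$ at the iterations $k\le N$. By (19) and induction,

$$\min\{\bar\theta_k,\ c\,\varepsilon^{2q-2}\}\le\theta_k\le\bar\theta_k.$$

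Together with (14), this gives $\tau_\varepsilon(\theta_k)\ge c\,\tau_\varepsilon(\bar\theta_k)$. If $N\ge2k_0+2$, apply Lemmas 5.2 and 7.2 to the indices in $[N/2,N]$:

$$\min\{\varepsilon^{2q}N^{1+p},\ \varepsilon^{1+\gamma}N^{1-p\gamma}\}\le O(1).$$

So $N\le O(\varepsilon^{-\nu})$.

Conversely, if $N+1\le\varepsilon^{-\nu}$, then

$$\sum_{k=0}^N\tau_\varepsilon(\bar\theta_k)\le\min\Big\{\varepsilon^{2q}(N+1)^{1+p},\ \frac{\varepsilon^{1+\gamma}(N+1)^{1-p\gamma}}{1-p\gamma}\Big\}\le\frac1{1-p\gamma}.$$

Theorem 6.2(b), with $\omega=1/2$ and $L=1/(1-p\gamma)$, provides the required run. □

For the augmented Lagrangian ($q=2$), Theorem 7.3 reads as follows.

| Cap $\theta_k\le(k+1)^{-p}$ | Limit points of admissible runs | Worst case over $K$-runs |
|---|---|---|
| $p=0$ (rule of [11]) | all KKT | $\Theta(\varepsilon^{-4})$ |
| $0<p<1$ | all KKT | $\Theta(\varepsilon^{-4/(1+p)})$ |
| $p=1$ | all KKT | $\Theta(\varepsilon^{-2})$ |
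| $1<p<3$ | all KKT | $\Theta(\varepsilon^{-4/(3-p)})$ |
| $p>3$ | possibly none KKT | no finite bound |

At $p=3$ all limit points are still KKT points. No sequence of parameters can guarantee a better order than $\varepsilon^{-2}$, by Theorem 6.2(b) and the bound $\tau_\varepsilon\le\varepsilon^2$.

## 8 Final remarks

For the model algorithm considered here, three features of the penalty sequence decide the worst case:

(a) recurring abrupt increases of the penalty permit cycling;

(b) excessive growth permits stalling, with threshold $k^3$ among power laws for the augmented Lagrangian and $k$ for the exact penalty function;

(c) for $q>1$, a penalty that stays small is safe but slow.

Decreases of the penalty matter only indirectly, since (8) may undo them by an abrupt increase.

The necessity statements and lower bounds concern the whole model algorithm. The examples use its freedom in choosing steps, Hessian approximations and multipliers. A particular implementation may tolerate more sequences or be faster. In particular, the $\varepsilon^{-4}$ lower bound is not claimed for least-squares multipliers. The slow problems depend on $\varepsilon$, although their constant $K$ does not. The counts refer to iterations and do not include rejected trials.

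Runs with singular limit points are not covered. For them, Theorem 5.5 of [11] still shows, under its summable rule, that all limit points are stationary for the infeasibility. It would be interesting to find the exact condition for that property, and to determine how second-order corrections change the exponent $\gamma$.

## References

[1] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems", *SIAM Journal on Optimization* 20 (2010) 2833-2852.

[2] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming", *SIAM Journal on Optimization* 21 (2011) 1721-1739.

[3] R. M. Chamberlain, "Some examples of cycling in variable metric methods for constrained minimization", *Mathematical Programming* 16 (1979) 378-383.

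[4] A. R. Conn, N. I. M. Gould and Ph. L. Toint, *Trust-region methods*, SIAM, Philadelphia, 2000.

[5] F. E. Curtis and J. Nocedal, "Flexible penalty functions for nonlinear constrained optimization", *IMA Journal of Numerical Analysis* 28 (2008) 749-769.

[6] F. E. Curtis, M. J. O'Neill and D. P. Robinson, "Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization", arXiv:2112.14799.

[7] J. E. Dennis, M. El-Alem and M. C. Maciel, "A global convergence theory for general trust-region-based algorithms for equality constrained optimization", *SIAM Journal on Optimization* 7 (1997) 177-207.

[8] L. El Bourkhissi and I. Necoara, "Complexity of linearized quadratic penalty for optimization with nonlinear equality constraints", arXiv:2402.15639.

[9] M. El-Alem, "A robust trust region algorithm with a nonmonotonic penalty parameter scheme for constrained optimization", *SIAM Journal on Optimization* 5 (1995) 348-378.

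[10] F. A. M. Gomes, "A sequential quadratic programming algorithm with a piecewise linear merit function", Technical Report, IMECC, University of Campinas, 2004.

[11] F. A. M. Gomes, M. C. Maciel and J. M. Martínez, "Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters", *Mathematical Programming* 84 (1999) 161-200.

[12] Q. Lin, R. Ma and Y. Xu, "Inexact proximal-point penalty methods for constrained non-convex optimization", arXiv:1908.11518.

[13] J. M. Martínez and E. A. Pilotta, "Inexact-restoration algorithm for constrained optimization", *Journal of Optimization Theory and Applications* 104 (2000) 135-163.

[14] M. J. D. Powell, "A fast algorithm for nonlinearly constrained optimization calculations", in *Numerical Analysis*, edited by G. A. Watson, Lecture Notes in Mathematics 630, Springer, Berlin (1978) 144-157.
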